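# Minimax Prediction at a Fixed Smooth Curve in Functional Additive Models with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fitted functional additive model is interpreted through its predictions at selected smooth curves, such as the mean function and its perturbations along eigenfunctions. We determine the minimax exponent for such predictions. The predictor is a fully observed Gaussian process with eigenvalues of order $k^{-\alpha}$, $\alpha>1$, the components have uniformly bounded second derivatives, and the curve lies in a Cameron–Martin ball around the mean. If the predictor distribution is known, the error is $n^{-r+o(1)}$ with $r=\min\{2/5,(\alpha-1)/(2\alpha-1)\}$. If it is unknown but the eigenvalues satisfy the usual spacing condition, this exponent persists exactly when $\alpha\ge3/2$ and otherwise falls to $(\alpha-1)/2$. If the eigenvalues are only assumed to be distinct, the exponent is $\min\{2/5,(\alpha-1)/(2\alpha+1)\}$, so the univariate exponent $2/5$ requires $\alpha\ge7$. The lower bounds for unknown eigenfunctions hide oscillating components behind random rotations. The upper bound without spacing uses one-dimensional smoothers along all directions of a principal subspace and is not computationally efficient.

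KEY WORDS: Additive Model, Eigenvalue Spacing, Functional Regression, Minimax Lower Bound, Pointwise Prediction, Principal Response Plot.

## 1. INTRODUCTION

Many uses of functional regression call for the mean response at one particular predictor curve. For the functional linear model, Cai and Hall (2006) found the optimal rates. Under their conditions, prediction at a sufficiently smooth curve is possible at rate $n^{-1/2}$, even though the eigenfunctions are estimated.

The functional additive model (FAM) of Müller and Yao (2008) assigns a smooth function to each of the infinitely many functional principal component (FPC) scores. Their Theorem 2 gives consistency of the prediction at a fixed sequence of scores, and their eq. (42) bounds its error. They also introduce the principal response plot, which displays predictions at the mean function and at its perturbations along single eigenfunctions. They give no lower bound.

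Later theory has mostly addressed other targets. Zhu et al. (2014) and Wong et al. (2019) study averaged squared errors with estimated scores. Han et al. (2018) and Jeon and Van Bever (2022) analyze smooth backfitting for finitely many estimated scores. Jiao and McKeague (2026) bound the excess risk for infinitely many scores in a fixed basis. For additive models with observed coordinates, minimax results cover a single component (Gregory et al., 2021) and integrated loss (Ferrere et al., 2026).

Two recent papers on unknown directions are closer to our lower bounds. Serdyukova (2026) shows that an unknown orientation costs a logarithmic factor in pointwise estimation in fixed dimension. Defilippis et al. (2026) obtain optimal recovery thresholds for sums of orthogonal ridge functions under isotropic designs. We know of no minimax result for the value of a FAM at a fixed curve.

We supply one for fully observed Gaussian predictors, eigenvalues of order $k^{-\alpha}$, components with bounded second derivatives, and smooth curves. Unknown eigenfunctions can cost a power of $n$. Under the usual spacing condition this happens exactly when $\alpha<3/2$, and without it exactly when $\alpha<7$. For the Brownian decay $\alpha=2$, the bound of Müller and Yao yields at best $n^{-1/4}$, even with exact scores. The optimal exponent is $1/3$ with spacing and $1/5$ without.

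The case of a known predictor distribution is a linear functional problem of classical type (Donoho and Liu, 1991) and serves as our benchmark. For the other cases we draw on several established ideas: Le Cam's method with mixtures (Tsybakov, 2009), periodic ridge functions as hard instances (e.g., Shamir, 2018), relative perturbation bounds (Jirak and Wahl, 2023), and medians of means (see Lugosi and Mendelson, 2019). Lemma 5 adapts the maximum principle of Fan (1949). Lemmas 5 and 6 are related in spirit to perturbation bounds for orthogonally decomposable tensors (Auddy and Yuan, 2023).

Section 2 sets up the problem and Section 3 describes the least favorable models. Estimators follow in Section 4, theorems in Section 5 and remarks in Section 6. The Appendix lists estimation details and assumptions, and the Supplement contains all proofs.

## 2. FUNCTIONAL ADDITIVE MODELS AT A FIXED CURVE

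Let $X$ be a Gaussian element of $L^2(\mathcal S)$ with mean $\mu$ and covariance operator $\Sigma$. Write $\lambda_k$ for the eigenvalues, $\{\phi_k\}$ for the orthonormal eigenbasis, and $\xi_k=\langle X-\mu,\phi_k\rangle$ for the scores. We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+\varepsilon,\qquad m(x)=\mu_Y+\sum_{k=1}^\infty f_k(\langle x-\mu,\phi_k\rangle),\qquad Ef_k(\xi_k)=0, \tag{1}$$

and $\varepsilon\sim N(0,1)$ is independent of $X$. The upper bounds use only $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le1$.

Assumption (A1) of the Appendix requires distinct eigenvalues of order $k^{-\alpha}$. Assumption (A2) bounds $\mu_Y$, the gradient of $m$ at $\mu$, and all $f_k''$. The series in (1) then converges at every $x$ and defines the unique continuous version of $E(Y|X=x)$. Our target is $m(x)$ at a given curve in the Cameron–Martin ball

$$\sum_k\lambda_k^{-1}\langle x-\mu,\phi_k\rangle^2<R^2. \tag{2}$$

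For suitable $R$ this includes each curve $\mu+t\phi_k$ of a principal response plot. It corresponds to the regime in which Cai and Hall (2006) obtain the rate $n^{-1/2}$.

Fix a reference law $N(\mu,\Sigma_0)$ with eigenvalues $k^{-\alpha}$ and eigenfunctions $\phi_k^0$, for which (2) holds. We consider three classes $\mathcal P_0\subset\mathcal P_1\subset\mathcal P_2$:

- $\mathcal P_2$ consists of all models (1) satisfying (A1), (A2) and (2).
- $\mathcal P_1$ adds the spacing condition (A3), as used by Cai and Hall (2006) and Hall and Horowitz (2007).
- $\mathcal P_0$ further fixes the law of $X$ at the known reference law.

For comparison, take $f_k(\xi)$ to be a common multiple of $\xi^2-\lambda_k$, take $x=\mu$, and suppose the scores are known. With bandwidths $h_k$ in standardized units, eq. (42) of Müller and Yao (2008) has order

$$\sum_{k\le K}\{\lambda_kh_k^2+(nh_k)^{-1/2}\}+K^{1-\alpha}. \tag{3}$$

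For $\alpha<5$ its minimum over $K$ and the $h_k$ has order $n^{-(\alpha-1)/(2\alpha)}$.

## 3. LEAST FAVORABLE MODELS

This section is informal. The components with indices of order $K$ can jointly shift $m(x)$ by about $K^{1-\alpha}$, while adding only $K^{1-2\alpha}$ to the variance of $Y$. With known eigenfunctions they therefore escape detection once $K$ exceeds $n^{1/(2\alpha-1)}$.

With unknown eigenfunctions they can escape earlier. Consider

$$m(X)=a\sum_{k\asymp K}\cos\{\omega\lambda_K^{-1/2}\langle X-x,\phi_k\rangle\},\qquad \omega^2\asymp\log n,\quad a\asymp\lambda_K/\omega^2. \tag{4}$$

All terms peak at $x$. Each is almost invisible in a regression on a direction that is not close to its own eigenfunction. With regular spacing, the predictors cease to reveal these directions near $K=n^{1/2}$. Without spacing, each direction may have to be found from the responses in a space of dimension of order $K$. This requires $n\lambda_K^2\gtrsim K$, a threshold of the form in Defilippis et al. (2026), and fails beyond $K=n^{1/(2\alpha+1)}$.

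Failure to recover directions does not by itself prevent estimation of their combined effect. The proofs show that this effect also cannot be determined.

## 4. FITTING AT A FIXED CURVE

We first estimate $m(\mu)$. Split the sample into three equal parts. The first gives the sample covariance $\hat\Sigma$ and its eigenfunctions $\hat\phi_k$. The second gives the sample means and variances used to standardize $\langle X,\hat\phi_k\rangle$, with results denoted by $\hat z_k$. Define

$$W_h(z)=h^{-1}\exp\{-(h^{-2}-1)z^2/2\},\qquad h_k=(k/K)^{\alpha/3}. \tag{5}$$

Thus $W_h$ is the ratio of the $N(0,h^2)$ and $N(0,1)$ densities. From the third part compute

$$\hat m_{\rm M}=\bar Y+\sum_{k=1}^K\widehat{\rm cov}\{Y,W_{h_k}(\hat z_k)\}, \tag{6}$$

using unbiased sample covariances. This is a version of the marginal smoothing of Müller and Yao. Put

$$K_0=\begin{cases}\lceil n^{1/(2\alpha-1)}\rceil,&\alpha<3,\\ \lceil(n\log n)^{1/5}\rceil,&\alpha=3,\\ \lceil n^{3/(5\alpha)}\rceil,&\alpha>3.\end{cases} \tag{7}$$

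For $\mathcal P_0$ use the true standardized scores and $K=K_0$. For $\mathcal P_1$ use $K=\min\{K_0,\lfloor n^{1/2}/\log^4n\rfloor\}$.

Over $\mathcal P_2$, individual sample eigenfunctions are unreliable. The estimator $\hat m_{\rm S}$ of Appendix A.1 instead smooths along all directions in a principal subspace. It extracts the sum of the component values without requiring consistent estimates of their directions.

For general $x$, Appendix A.2 thins the sample so that the retained predictors have a mean close to $x$. The estimators above are then applied to the retained observations.

## 5. THEORETICAL RESULTS

Define

$$r_0=\min\Big\{\frac25,\frac{\alpha-1}{2\alpha-1}\Big\},\quad r_1=\min\Big\{r_0,\frac{\alpha-1}2\Big\},\quad r_2=\min\Big\{\frac25,\frac{\alpha-1}{2\alpha+1}\Big\}. \tag{8}$$

Let $\tau_n=n^{-r_0}$ for $\alpha\ne3$ and $\tau_n=n^{-2/5}(\log n)^{3/5}$ for $\alpha=3$. All results concern the Gaussian classes of Section 2, with $\alpha>1$ and known class constants. Every $O_p$ statement is uniform over the indicated class.

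**Theorem 1** *There is $c>0$ such that, for all large $n$,*

$$\inf_{\hat m}\sup_{P\in\mathcal P_j}P\{|\hat m-m(x)|\ge c\,\ell_n\}\ge1/4$$

*in each of the following cases:*

*(a) $j=0,1,2$ and $\ell_n=\tau_n$;*

*(b) $j=1$, $\alpha<3/2$ and $\ell_n=n^{-(\alpha-1)/2}(\log n)^{-2}$;*

*(c) $j=2$ and $\ell_n=n^{-(\alpha-1)/(2\alpha+1)}(\log n)^{-1}$.*

*The bounds remain valid if the mean and any fixed number of leading eigenfunctions are known to equal those of the reference law. Bound (b) remains valid if, in addition, all eigenvalues are known to equal $k^{-\alpha}$.*

In particular, these bounds apply to each point $m(\mu+t\phi_k)$ of a principal response plot.

**Theorem 2** *For prediction at the mean function, where condition (2) is not needed:*

*(a) $\hat m_{\rm M}-m(\mu)=O_p(\tau_n)$ over $\mathcal P_0$, and also over $\mathcal P_1$ if $\alpha>3/2$;*

*(b) $\hat m_{\rm M}-m(\mu)=O_p(n^{-r_1}\log^2n)$ over $\mathcal P_1$ if $\alpha\le3/2$;*

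*(c) $\hat m_{\rm S}-m(\mu)=O_p(n^{-r_2}\log^3n)$ over $\mathcal P_2$.*

The rates at the mean function are thus exact in case (a), and exact up to logarithms in the other cases.

**Theorem 3** *For a given curve $x$ satisfying (2) and $j=0,1,2$, the estimator of Appendix A.2 satisfies*

$$\hat m-m(x)=O_p\big(n^{-r_j}e^{C\sqrt{\log n}}\big)\quad\text{over }\mathcal P_j$$

*for a constant $C$. Consequently the minimax rate over $\mathcal P_j$ is $n^{-r_j+o(1)}$.*

Table 1: Error exponents for selected eigenvalue decays.

| | $\alpha=5/4$ | $\alpha=2$ | $\alpha=3$ | $\alpha=7$ |
|---|---|---|---|---|
| Bound (3), exact scores | 1/10 | 1/4 | 1/3 | 2/5 |
| Minimax, known predictor law | 1/6 | 1/3 | 2/5 | 2/5 |
| Minimax, spaced eigenvalues | 1/8 | 1/3 | 2/5 | 2/5 |
| Minimax, distinct eigenvalues | 1/14 | 1/5 | 2/7 | 2/5 |

## 6. CONCLUDING REMARKS

In the classes studied here, additivity secures a polynomial rate at a fixed smooth curve, even without a spacing condition. It does not in general secure the univariate rate. With spacing, marginal smoothing has the optimal exponent at the mean function, so backfitting or supervised estimation of the basis cannot improve that exponent.

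The lower bounds carry over to any measurement scheme obtained by randomizing the full curves. They also carry over to functional responses, by taking $Y(t)=Y\psi_1(t)$ with $\psi_1(t)\ne0$.

The upper bounds require fully observed Gaussian curves and known $\alpha$. They do not cover targets as rough as a typical sample path, which violate (2). We have not determined the remaining subpolynomial factors, nor whether $r_2$ can be attained in polynomial time.

## APPENDIX

### A.1 Estimation Without Eigenvalue Spacing

Let $H_j$ be the Hermite polynomials, orthonormal under $N(0,1)$, and put $\psi_i=H_{2i}(0)H_{2i}$. Set $J=\lceil100\log n\rceil$ and $D_0=\lfloor n^{1/(2\alpha+1)}\rfloor$.

*Directional estimates.* For $3\le D\le D_0$, center and whiten $(\langle X,\hat\phi_k\rangle)_{k\le D}$ with the sample mean and covariance of the second subsample. Call the result $\hat Z$. Fix a $1/n$-net of the unit sphere of $\mathbb R^D$ with at most $(3n)^D$ points.

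Divide the third subsample into $\lceil32D\log n\rceil$ equal groups, discarding any remainder. For a function $\psi$ and a net point $v$, let $\hat F_\psi(v)$ be the median of the group means of

$$Y\psi(\langle v,\hat Z\rangle)\,I(\langle v,\hat Z\rangle^2\le8\log n),$$

rounded to a multiple of $1/n$. At other unit vectors use a nearest net point. Rounding leaves countably many possible functions $\hat F_\psi$, so the choices below are measurable.

*Low degrees.* For $1\le i\le J$ take $D=D_0$, and extend $\hat F_{\psi_i}$ to the unit ball by homogeneity of degree $2i$. Compute $\mathcal K(\hat F_{\psi_i})$, where

$$\mathcal K(F)=\sup\sum_{k=1}^DF(v_k)+\inf\sum_{k=1}^DF(v_k), \tag{9}$$

and both extrema are over families with $\sum_kv_kv_k^T\preceq I$.

*High degrees.* For $0\le s\le s_n=\lceil\log_2n^{1/5}\rceil$ put $b_s=2^{-s}$ and $t_s=1-b_s^2$. For $s\ge1$ put

$$D_s=\max\{3,\lfloor(nb_s^5)^{1/(2\alpha+1)}\rfloor\},\qquad \psi^{(s)}=\sum_{i>J}(t_s^i-t_{s-1}^i)\psi_i.$$

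Call a system of vectors $p_l\in\mathbb R^D$ and functions $\Theta_l:[0,1]\to\mathbb R$, $l\ge1$, *admissible* if

$$\sum_lp_lp_l^T\preceq I,\qquad \sum_l\sup_{t\le0.99}|\Theta_l(t)|\le n^{-1/2}.$$

Associate with it

$$F(v)=\sum_l\Theta_l(\langle v,p_l\rangle^2),\qquad T=\sum_l\Theta_l(\|p_l\|^2). \tag{10}$$

With $D=D_s$, choose an admissible system that minimizes $\sup_{\|v\|=1}|F(v)-\hat F_{\psi^{(s)}}(v)|$ to within $n^{-1/2}$. Let $\hat T_s$ be its value of $T$. The estimator is

$$\hat m_{\rm S}=\bar Y+\sum_{i=1}^J\mathcal K(\hat F_{\psi_i})+\sum_{s=1}^{s_n}\hat T_s.$$

### A.2 Moving the Mean to a Given Curve

Split the sample into thirds. Compute $\hat\mu,\hat\Sigma$ from the first and the sample covariance $\tilde\Sigma$ from the second. With $\varrho=n^{-2r_0}$ and $\hat\Omega=\hat\Sigma+\varrho I$, define

$$v_0=\hat\Omega^{-1}(x-\hat\mu),\qquad v=v_0+\hat\Omega^{-1}(\hat\Sigma-\tilde\Sigma)v_0. \tag{11}$$

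Let $c_n=3(R+1)\sqrt{\log n}$. Retain each observation of the last third independently with probability $\min\{1,\exp(\langle v,X_i-\hat\mu\rangle-c_n)\}$. Apply the appropriate estimator of Theorem 2 to the first $n'=\lfloor ne^{-2c_n}\rfloor$ retained observations, and return zero if there are fewer. For $\mathcal P_0$, use the known law $N(\mu+\Sigma_0v,\Sigma_0)$ in this step.

### A.3 Assumptions

The constants $\alpha>1$, $A>1$, $L>0$ and $R>0$ are fixed.

(A1) $\lambda_1>\lambda_2>\cdots$ and $A^{-1}k^{-\alpha}\le\lambda_k\le Ak^{-\alpha}$ for all $k$.

(A2) Each $f_k$ is twice continuously differentiable, $\sup_k\|f_k''\|_\infty\le L$, $\sum_kf_k'(0)^2\le L^2$ and $|\mu_Y|\le L$.

(A3) $\lambda_k-\lambda_{k+1}\ge A^{-1}(k+1)^{-\alpha-1}$ for all $k$.

## References

Auddy, A., and Yuan, M. (2023), "Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications," *Information and Inference*, 12, 1044–1072.

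Cai, T. T., and Hall, P. (2006), "Prediction in functional linear regression," *The Annals of Statistics*, 34, 2159–2179.

Defilippis, L., Krzakala, F., Loureiro, B., and Maillard, A. (2026), "Optimal scaling laws in learning hierarchical multi-index models," arXiv:2602.05846.

Donoho, D. L., and Liu, R. C. (1991), "Geometrizing rates of convergence, III," *The Annals of Statistics*, 19, 668–701.

Fan, K. (1949), "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proceedings of the National Academy of Sciences*, 35, 652–655.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026), "Minimax additive regression under unknown dependent designs," arXiv:2609.39212.

Gregory, K., Mammen, E., and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models," *The Annals of Statistics*, 49, 1514–1536.

Hall, P., and Horowitz, J. L. (2007), "Methodology and convergence rates for functional linear regression," *The Annals of Statistics*, 35, 70–91.

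Han, K., Müller, H.-G., and Park, B. U. (2018), "Smooth backfitting for additive modeling with small errors-in-variables, with an application to additive functional regression for multiple predictor functions," *Bernoulli*, 24, 1233–1265.

Jeon, J. M., and Van Bever, G. (2022), "Additive regression with general imperfect variables," arXiv:2212.05745.

Jiao, S., and McKeague, I. W. (2026), "Neural network-based nonparametric functional regression under anchored tensor representation," arXiv:2612.04210.

Jirak, M., and Wahl, M. (2023), "Relative perturbation bounds with applications to empirical covariance operators," *Advances in Mathematics*, 412, 108808.

Koltchinskii, V., and Lounici, K. (2017), "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 23, 110–133; arXiv:1405.2468.

Lugosi, G., and Mendelson, S. (2019), "Mean estimation and regression under heavy-tailed distributions: a survey," *Foundations of Computational Mathematics*, 19, 1145–1190.

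Müller, H.-G., and Yao, F. (2008), "Functional additive models," *Journal of the American Statistical Association*, 103, 1534–1544.

Serdyukova, N. (2026), "Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation," arXiv:2610.19208.

Shamir, O. (2018), "Distribution-specific hardness of learning neural networks," *Journal of Machine Learning Research*, 19(32), 1–29.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wong, R. K. W., Li, Y., and Zhu, Z. (2019), "Partially linear functional additive models for multivariate functional data," *Journal of the American Statistical Association*, 114, 406–418.

Zhu, H., Yao, F., and Zhang, H. H. (2014), "Structured functional additive regression in reproducing kernel Hilbert spaces," *Journal of the Royal Statistical Society, Series B*, 76, 581–603.

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

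Positive constants $c,C$ depend only on $\alpha,A,L,R$, and $n$ is assumed large. "With high probability" means with probability tending to one uniformly over the class. Let $\zeta\sim N(0,1)$, with density $\varphi$, and write $\|\psi\|_2^2=E\psi^2(\zeta)$. Put

$$z_l=\lambda_l^{-1/2}\xi_l,\qquad g_l(z)=f_l(\lambda_l^{1/2}z),\qquad \theta_l(t)=Eg_l(\sqrt{1-t}\,\zeta),\quad 0\le t\le1.$$

Taylor's formula and centering give $|f_l(0)|\le L\lambda_l/2$. Hence

$$\sum_l|f_l(\xi_l)|\le C(1+\|X-\mu\|^2),\quad |m(x)-m(x')|\le C(1+\|x-\mu\|+\|x'-\mu\|)\|x-x'\|. \tag{12}$$

The first bound justifies the interchanges of sums and expectations below. With $S_K=\sum_{k\le K}k^{-\alpha/3}$, the bandwidths (5) satisfy

$$\sum_{k\le K}\lambda_kh_k^2\asymp K^{-2\alpha/3}S_K,\quad \sum_{k\le K}h_k^{-1}=K^{\alpha/3}S_K,\quad \sum_{k\le K}\lambda_k^2h_k^5\asymp K^{-5\alpha/3}S_K. \tag{13}$$

For $K=K_0$ these sums have orders $\tau_n$, $n\tau_n^2$ and $1/n$. Also $K^{1-\alpha}\le K^{-2\alpha/3}S_K$.

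We use the following result of Koltchinskii and Lounici (2017, Corollary 2 of the arXiv version). For $N$ independent centered Gaussian elements of a Hilbert space with covariance $\Gamma$, and $t\ge1$, with probability at least $1-e^{-t}$,

$$\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|\max(q^{1/2},q),\qquad q=({\rm tr}\,\Gamma/\|\Gamma\|+t)/N. \tag{14}$$

It applies to the usual sample covariance of Gaussian data with $N$ reduced by one.

**Lemma 1** *Assume (A1) and (A2).*

*(i) $\theta_l(0)=0$, $\theta_l(1)=f_l(0)$, and $\theta_l$ has Lipschitz constant at most $L\lambda_l/2$. Moreover $\theta_l(t)=\sum_{i\ge1}\beta_{li}t^i$, where $\beta_{li}=E(g_l\psi_i)(\zeta)$, $i|\beta_{li}|\le L\lambda_l$ and $\sum_i|\beta_{li}|\le2L\lambda_l$.*

*(ii) Let $Z=\sum_l\rho_lz_l$ with $\sum_l\rho_l^2=1$. Put $\kappa=\sum_l\lambda_l\rho_l^2$ and $G(z)=E(Y|Z=z)-\mu_Y$. Then*

$$G(0)=\sum_l\theta_l(\rho_l^2),\qquad |G'(0)|\le C\kappa^{1/2},\qquad \|G''\|_\infty\le L\kappa,$$

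$$E(Y^2|Z=z)\le C(1+z^4),\qquad E\{Y\psi_i(Z)\}=\sum_l\beta_{li}\rho_l^{2i}\quad(i\ge1).$$

*If $\tilde G$ corresponds to $(\tilde\rho_l)$, then $|G(z)-\tilde G(z)|\le C(1+z^2)\sup_l|\rho_l-\tilde\rho_l|$.*

Conditionally on the first subsample, let $Z_k=\sum_l\rho_{kl}z_l$ be the exactly standardized version of $\langle X,\hat\phi_k\rangle$.

**Lemma 2** *Assume (A1), (A3) and $K\le n^{1/2}/\log^4n$. With high probability, for all $k\le K$,*

$$e_k:=\sum_{l\ne k}(\lambda_k+\lambda_l)\rho_{kl}^2\le C(1+k^{2-\alpha})\frac{\log^4n}{n},\qquad \sum_{k'\le K}\sum_l|\rho_{kl}\rho_{k'l}|\le2.$$

For the next two lemmas, condition on the first two subsamples. The vector $\hat Z$ of Appendix A.1 is then Gaussian, with mean $b$ and covariance $\Gamma$, say. Define

$$Z=\Gamma^{-1/2}(\hat Z-b),\quad p_l={\rm cov}(Z,z_l),\quad \delta_l=1-\|p_l\|^2,\quad F_\psi(v)=E\{Y\psi(\langle v,Z\rangle)\}.$$

Then $Z=\sum_lp_lz_l\sim N(0,I_D)$, $\sum_lp_lp_l^T=I_D$ and $\delta_l={\rm var}(z_l|Z)$.

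**Lemma 3** *Under (A1), with high probability, for all $3\le D\le D_0$ and $0<h\le1$,*

$$\sum_l\lambda_l\min(h^2,\delta_l)\le C(D^{1-\alpha}h^2+D^{1+\alpha}n^{-1}\log n).$$

**Lemma 4** *Assume (A1) and (A2). On an event of high probability for the first two subsamples, each $3\le D\le D_0$ and each fixed $\psi$ with $\|\psi\|_2<\infty$ satisfy, with conditional probability at least $1-1/n$,*

$$\sup_{\|v\|=1}|\hat F_\psi(v)-F_\psi(v)|\le C(1+\|\psi\|_2)(D/n)^{1/2}\log^2n.$$

The last two lemmas are deterministic. They bound sums of component values in terms of directional regressions.

**Lemma 5** *Let $\sum_lp_lp_l^T=I_D$, $\delta_l=1-\|p_l\|^2$, $\sum_l|\beta_l|<\infty$, and $F(v)=\sum_l\beta_l\langle v,p_l\rangle^{2i}$ with $i\ge1$. Then*

$$\Big|\mathcal K(F)-\sum_l\beta_l\Big|\le(4i+2)\sum_l|\beta_l|\delta_l+\sum_{l>D}|\beta_l|.$$

**Lemma 6** *For two admissible systems in dimension $D\ge3$, with associated pairs $(F,T)$ and $(F',T')$ as in (10),*

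$$|T-T'|\le CD\Big\{\sup_{\|v\|=1}|F(v)-F'(v)|+n^{-1/2}\Big\}.$$

## 2. PROOFS

**Proof of Lemma 1.** Gaussian integration by parts gives $\theta_l'(t)=-\frac12Eg_l''(\sqrt{1-t}\,\zeta)$, and $\|g_l''\|_\infty\le L\lambda_l$. Mehler's formula and direct integration give

$$W_h=1+\sum_{i\ge1}(1-h^2)^i\psi_i,\qquad \|W_h\|_2^2=h^{-1}(2-h^2)^{-1/2}\le h^{-1}. \tag{15}$$

Since $\theta_l(1-h^2)=E(g_lW_h)(\zeta)$, the power series holds for $t<1$. We have $\sum_jj(j-1)\{E(g_lH_j)\}^2=\|g_l''\|_2^2$ and $|H_{2i}(0)|\le1$. Hence $\sum_ii^2\beta_{li}^2\le L^2\lambda_l^2$. This gives the coefficient bounds and extends the series to $t=1$.

For (ii), write $G(z)=\sum_lEg_l(\rho_lz+\sqrt{1-\rho_l^2}\,\zeta)$. The statements on $G(0)$ and $G''$ are immediate. For $G'(0)$, apply the Cauchy–Schwarz inequality with

$$|g_l'(z)|\le\lambda_l^{1/2}|f_l'(0)|+L\lambda_l|z|.$$

The derivative of the $l$th summand with respect to $\rho_l$ is $zEg_l'-\rho_lEg_l''$. It is bounded by $C(1+z^2)(\lambda_l^{1/2}|f_l'(0)|+\lambda_l)$, and summing proves the last assertion.

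Given $Z=z$, the process $X-\mu$ is Gaussian with mean of norm $\kappa^{1/2}|z|$ and covariance at most $\Sigma$. So (12) gives the second moment bound. The remaining identity follows from $E\{H_j(Z)|z_l\}=\rho_l^jH_j(z_l)$. □

**Proof of Lemma 2.** The argument follows the relative perturbation approach of Jirak and Wahl (2023). Put $\Delta=\hat\Sigma-\Sigma$ and $\nu_l=C_0\lambda_l\log^2(nl)$. Bernstein's inequality gives

$$P\{|\langle\phi_j,\Delta\phi_l\rangle|>t(\lambda_j\lambda_l/n)^{1/2}\}\le2e^{-ct},\qquad t\ge1.$$

For large $C_0$, a union bound shows that, with high probability, $|\langle\phi_j,\Delta\phi_l\rangle|\le(\nu_j\nu_l/n)^{1/2}$ for all $j,l$. Work on this event.

Let $t_{kl}=\max(k,l)/|k-l|$. Summing the gaps in (A3) gives $|\lambda_k-\lambda_l|\ge c\max(\lambda_k,\lambda_l)/t_{kl}$. Splitting the sum at $l=k/2$ and $l=2k$, we obtain for $k\le K+1$

$$\sum_{l\ne k}\frac{\nu_l}{|\lambda_k-\lambda_l|}\le Ck\log^3n\le n^{1/2}/8. \tag{16}$$

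Suppose $\sum_ly_l\phi_l$ is a unit eigenvector of $\Sigma+t\Delta$, $0\le t\le1$, with eigenvalue $\lambda$. Then

$$|\lambda-\lambda_l||y_l|\le(\nu_l/n)^{1/2}\sigma,\qquad \sigma:=\sum_j\nu_j^{1/2}|y_j|\in(0,\infty). \tag{17}$$

If $\lambda=(\lambda_k+\lambda_{k+1})/2$ with $k\le K$, then (16) for $k$ and $k+1$ gives $\sum_l\nu_l/|\lambda-\lambda_l|\le n^{1/2}/2$. With (17) this yields $\sigma\le\sigma/2$, which is impossible.

The ordered eigenvalues are continuous in $t$ and so cannot cross these midpoints. Therefore $|\hat\lambda_k-\lambda_l|\ge|\lambda_k-\lambda_l|/2$ for $k\le K$ and $l\ne k$. For the eigenvector $\hat\phi_k$, (16) and (17) now give $\sigma\le2\nu_k^{1/2}$ and

$$|y_l|\le4(\nu_k\nu_l/n)^{1/2}/|\lambda_k-\lambda_l|,\qquad l\ne k.$$

Thus $\sum_{l\ne k}y_l^2\le Ck^2n^{-1}\log^4n=o(1)$, and $\langle\hat\phi_k,\Sigma\hat\phi_k\rangle\ge\lambda_k/2$. It follows that

$$|\rho_{kl}|\le Cn^{-1/2}\log^2(nl)\min(1,\lambda_l/\lambda_k)\,t_{kl},\qquad l\ne k.$$

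The ranges $l\le k/2$, $k/2<l<2k$ and $l\ge2k$ contribute to $e_k$ at most $Cn^{-1}\log^4n$ times $1$, $k^2\lambda_k$ and $k\lambda_k$, respectively. Finally, every off-diagonal row or column sum of $(|\rho_{kl}|)_{k\le K,\,l\ge1}$ is at most $CKn^{-1/2}\log^3n=o(1)$. Since $|\rho_{kk}|\le1$, the second claim follows. □

**Proof of Lemma 3.** With high probability $\|\Delta\|\le(n^{-1}\log n)^{1/2}\le\lambda_{D_0+1}$. Let $Q$ project onto the orthogonal complement of $\hat\phi_1,\ldots,\hat\phi_D$. Then $\|Q\hat\Sigma Q\|\le2\lambda_{D+1}$ and $\|Q\Sigma Q\|\le3\lambda_{D+1}$, so

$$\lambda_l\delta_l={\rm var}(\xi_l|Z)\le{\rm var}\langle X,Q\phi_l\rangle\le3\lambda_{D+1}\|Q\phi_l\|^2.$$

If $\lambda_l\ge4\lambda_{D+1}$, the identity $\lambda_lQ\phi_l=Q\hat\Sigma Q\phi_l-Q\Delta\phi_l$ implies $\|Q\phi_l\|\le2\|\Delta\|/\lambda_l$. These indices satisfy $l\le D$ and contribute at most $CD^{1+\alpha}\|\Delta\|^2$. All other indices satisfy $l\ge cD$ and contribute at most $Ch^2D^{1-\alpha}$. □

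**Proof of Lemma 4.** Put $\epsilon=(Dn^{-1}\log n)^{1/2}$. Apply (14) and the chi-squared tail bound to the exactly whitened second subsample. With high probability, $\|\Gamma^{1/2}-I\|+\|b\|\le C\epsilon$ for all $D\le D_0$. For a unit vector $v$ we can then write

$$\langle v,\hat Z\rangle=a\langle v',Z\rangle+b',\qquad \|v'\|=1,\quad |a-1|+|b'|+\|v-v'\|\le C\epsilon.$$

Let $G$ be the function of Lemma 1 for $\langle v',Z\rangle$. Since $\epsilon\log n\to0$, on $t^2\le8\log n$ the density of $\langle v,\hat Z\rangle$ is $\varphi(t)[1+O\{\epsilon(1+t^2)\}]$. On the same set $G((t-b')/a)=G(t)+O\{\epsilon(1+t^2)\}$.

By the Cauchy–Schwarz inequality, the variable averaged in Appendix A.1 therefore has mean

$$F_\psi(v')+O\{\|\psi\|_2(\epsilon+n^{-1})\},$$

where $n^{-1}$ accounts for the omitted normal tails. Its second moment is at most $C\|\psi\|_2^2\log^2n$ by Lemma 1.

By Chebyshev's inequality, each group mean is within $C\|\psi\|_2\epsilon\log n$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $n^{-4D}$. Take a union bound over the net. Lemma 1 also gives $|F_\psi(v)-F_\psi(v')|\le C\|\psi\|_2\|v-v'\|$ for all unit vectors. This handles both the change from $v'$ to $v$ and the passage from the net to the sphere. Rounding adds at most $1/n$. □

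**Proof of Lemma 5.** For each family in (9), $0\le\sum_k\langle v_k,p_l\rangle^{2i}\le1$. Hence the supremum is at most $\sum_l\beta_l^+$.

Now choose $v_k=p_kI(\beta_k>0)$ for $k\le D$. We have $\|p_k\|^{4i}\ge1-2i\delta_k$ and

$$\sum_{k\ne l}\langle p_k,p_l\rangle^{2i}\le\|p_l\|^2-\|p_l\|^4\le\delta_l.$$

The supremum is therefore at least $\sum_{l\le D}\beta_l^+-(2i+1)\sum_l|\beta_l|\delta_l$. Apply the same argument to $-F$ and subtract. □

**Proof of Lemma 6.** Write $\eta=n^{-1/2}$ and $F^*=F-F'$. For a unit vector $v$ we have $\sum_l\langle v,p_l\rangle^2\le1$. Consequently,

$$\langle v,p_l\rangle^2\ge0.01\quad\Longrightarrow\quad|F(v)-\Theta_l(\langle v,p_l\rangle^2)|\le\eta, \tag{18}$$

and likewise for the primed system.

Call $l$ visible if $\|p_l\|^2>0.99$, and then put $\bar p_l=p_l/\|p_l\|$. Each system has at most $2D$ visible indices. The other indices contribute at most $\eta$ to $T$ or $T'$. Match visible indices $l$ and $k$ of the two systems if $\langle\bar p_l,\bar p_k'\rangle^2>0.99$. No index has two partners, because $2(0.99)^2>1$.

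If $l$ is visible and unmatched, then $\langle\bar p_l,p_k'\rangle^2\le0.99$ for every $k$. Thus $\Theta_l(\|p_l\|^2)=F^*(\bar p_l)+O(\eta)$. Unmatched primed indices are treated in the same way.

For a matched pair, choose signs so that $\rho=\langle\bar p_l,\bar p_k'\rangle>0$. The vector $\rho(\bar p_l+\bar p_k')/(1+\rho)$ has squared norm $2\rho^2/(1+\rho)\le1$. Since $D\ge3$, adding a vector orthogonal to $\bar p_l$ and $\bar p_k'$ produces a unit vector $w$ with $\langle w,\bar p_l\rangle=\langle w,\bar p_k'\rangle=\rho$. The three unit vectors form an equilateral triangle.

Apply (18) at its vertices. The terms $\Theta_l(\rho^2\|p_l\|^2)$ and $\Theta_k'(\rho^2\|p_k'\|^2)$ cancel, leaving

$$F^*(\bar p_l)+F^*(\bar p_k')-F^*(w)=\Theta_l(\|p_l\|^2)-\Theta_k'(\|p_k'\|^2)+O(\eta).$$

Sum over the at most $4D$ pairs and unmatched indices. □

**Proof of Theorem 1.** We use Le Cam's bound. Suppose $m(x)$ is constant under each of two priors, the two values differ by $2s$, and the mixture laws of the sample are within total variation distance $1/2$. Then every estimator errs by at least $s$ with probability at least $1/4$ under some model in their supports.

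*(a)* Use the reference law and put $y_k=\lambda_k^{-1/2}\langle x-\mu,\phi_k^0\rangle$. Choose a twice continuously differentiable $\chi$ supported in $[-1,1]$, with $0\le\chi\le\chi(0)$, $\chi(0)>0$ and $|\chi''|\le L$. Let $K=K_0$, and multiply the bandwidths (5) by a small constant $c_0\le1$.

Compare $m=0$ with the model in which $\mu_Y=0$ and, for $k\le K$, $g_k$ is the centered version of

$$\lambda_kh_k^2\chi\{(z-y_k)/h_k\}.$$

All other components vanish. Then $|f_k''|\le L$ and $\sum_kf_k'(0)^2\le L^2\sum_k\lambda_kh_k^2\to0$, so (A2) holds.

Centering removes at most a fraction $2/\sqrt{2\pi}<1$ of each peak. Hence $m(x)\ge c\sum_k\lambda_kh_k^2\asymp\tau_n$. The Kullback–Leibler divergence is at most $Cn\sum_k\lambda_k^2h_k^5\le Cc_0^5$ by (13). Pinsker's inequality completes this part.

*Two preliminary bounds.* Set $\omega^2=40\log n$. Let $z$ be Gaussian with covariance at least $I/2$, and suppose $\|p+q\|\ge1$ and $\|p-q\|\ge1$. The product formula for cosines gives, for any $y$,

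$$|E\cos(\omega\langle p,z-y\rangle)\cos(\omega\langle q,z-y\rangle)|\le e^{-\omega^2/4}=n^{-10}. \tag{19}$$

If $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|p\|\le1$, the spherical cap bound gives

$$P(|\langle u,p\rangle|>1/4)\le2e^{-d/32}. \tag{20}$$

*(b)* Let $w=\lceil320\log n\rceil$, and let $K\asymp n^{1/2}w^{3/2}$ be a multiple of $w$. Partition $\{K+1,\ldots,2K\}$ into blocks $B$ of $w$ consecutive indices. In each block rotate the reference eigenfunctions by an independent Haar orthogonal matrix $U$, with columns $u_k$. Keep the eigenvalues $k^{-\alpha}$, so that (A1) and (A3) hold. Condition (2) also holds for large $n$: the affected terms form a vanishing tail of the series, and their sum changes by a bounded factor.

Let $\lambda_B$ be the largest eigenvalue in $B$. Put $z=\lambda_B^{-1/2}(\langle X-\mu,\phi_j^0\rangle)_{j\in B}$, and define $y$ in the same way from $x$. Given $U$, the vector $z$ has precision matrix $I+\Xi_U$, where $0\preceq\Xi_U\preceq(Cw/K)I$. Define

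$$m_U(z)=a\sum_{k\in B}\cos(\omega\langle u_k,z-y\rangle),\qquad a=L(2K)^{-\alpha}/\omega^2.$$

Both priors use these rotations. Under the first, $m=0$. Under the second, $m$ is the sum of the $m_U$ over all blocks. This is additive in the true scores, with $|f_k''|\le L$, $\sum_kf_k'(0)^2\le LaK$ and $|\mu_Y|\le aK$. Since $aK\to0$, (A2) holds. For $\alpha<3/2$,

$$m(x)=aK\ge cn^{-(\alpha-1)/2}(\log n)^{-2}.$$

To compare the mixtures, switch on the blocks one at a time. Let $Q_1$ and $Q_0$ be the mixture laws of $n$ copies of $(z,m_U(z)+\varepsilon)$ and $(z,\varepsilon)$ for a single block. Two consecutive mixtures arise from $Q_1$ and $Q_0$ by the same randomization, which generates the other coordinates and adds their contributions to the response. The overall distance is therefore at most $(K/w)\max_B{\rm TV}(Q_1,Q_0)$.

Let $q_1,q_0$ be the densities of $Q_1,Q_0$ with respect to the standard normal law, and let $U'$ be an independent copy of $U$. Integration against that law gives

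$$\int(q_1-q_0)^2=E_{U,U'}\Big[\pi^n\big\{(\tilde Ee^{m_Um_{U'}})^n-1\big\}\Big],\qquad \pi^2=\frac{\det(I+\Xi_U)\det(I+\Xi_{U'})}{\det(I+\Xi_U+\Xi_{U'})}.$$

Here $\pi=\pi(U,U')>0$, and $\tilde E$ refers to the centered normal law with precision $I+\Xi_U+\Xi_{U'}\preceq2I$. From $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$ we obtain $\pi^n\le\exp(Cnw^3/K^2)\le C$.

We have $|m_U|\le aw\asymp K^{-\alpha}$ and $na^2w^2\to0$, so the expression in braces is bounded. By (20), all $|\langle u_k,u_l'\rangle|\le1/4$ except on an event of probability at most $n^{-9}$. Off that event, (19) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ give

$$\tilde Ee^{m_Um_{U'}}\le1+a^2w^2n^{-10}+a^4w^4.$$

Thus $\int(q_1-q_0)^2\le C(n^{-9}+nK^{-4\alpha})$. The distance between the full mixtures is at most

$$CK(n^{-4}+n^{1/2}K^{-2\alpha})\le o(1)+Cn^{1-\alpha}\to0.$$

*(c)* Let $K=\lceil n^{1/(2\alpha+1)}\rceil$ and $d=\lfloor c_1K\rfloor$, where $c_1>0$ satisfies $(1+2c_1)^\alpha<A$. For the moment, set the eigenvalues in $B=\{K+1,\ldots,K+2d\}$ equal to $\lambda_B=(K+1)^{-\alpha}$. Rotate the corresponding eigenfunctions by a Haar matrix $U$. With $z,y$ as in (b), now $z\sim N(0,I_{2d})$. The two priors have $m=\pm m_U$, where

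$$m_U(z)=a\sum_{k=1}^d\cos(\omega\langle u_k,z-y\rangle),\qquad a=L\lambda_B/\omega^2.$$

Conditions (A2) and (2) hold as before. We have $m(x)=\pm ad$, and $ad$ has the order claimed. Put $\gamma=a^2d/2$ and note that

$$ad\to0,\qquad na^2=o(d),\qquad n\gamma^3\le CK^{4-4\alpha}\to0. \tag{21}$$

Compare each mixture with the law under which $Y\sim N(0,1+\gamma)$ is independent of $X$. For either sign, the chi-squared divergence satisfies $1+\chi^2=E_{U,U'}\{E_z\Phi(m_U,m_{U'})\}^n$, where

$$\Phi(s,t)=\frac{1+\gamma}{\sqrt{1+2\gamma}}\exp\Big\{\frac{2(1+\gamma)st-\gamma(s^2+t^2)}{2(1+2\gamma)}\Big\}.$$

For $|s|,|t|,\gamma\le1$, Taylor expansion gives

$$\Phi(s,t)=1+(1-\gamma)st+\tfrac12(s^2-\gamma)(t^2-\gamma)+O(s^6+t^6+\gamma^3). \tag{22}$$

The summands of $m_U$ are independent, bounded by $a$, and have means at most $ae^{-\omega^2/2}$ in absolute value. Hence $E_zm_U^6\le C\gamma^3$.

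Call a pair $k,l\le d$ close if $|\langle u_k,u_l'\rangle|>1/4$. Let $N$ count the indices $l$ that belong to a close pair. By Bessel's inequality there are at most $16N$ close pairs. So (19) gives

$$|E_zm_Um_{U'}|\le a^2(16N+d^2n^{-10}).$$

Next, $m_U^2-\gamma$ is $a^2/2$ times a sum of cosines with frequency vectors $\omega(u_k+u_j)$, for all $k,j$, and $\omega(u_k-u_j)$, for $k\ne j$. Each vector $u_k\pm u_j$ that occurs has squared norm at least two. Its inner product with a primed counterpart is at most one in absolute value, unless one of the four index pairs is close. Therefore

$$|E_z(m_U^2-\gamma)(m_{U'}^2-\gamma)|\le a^4(64Nd^2+d^4n^{-10}).$$

Together with (21) and (22), these bounds yield $1+\chi^2\le\{1+o(1)\}E\exp(Cna^2N)$.

Given $U$ and $u_1',\ldots,u_{l-1}'$, the vector $u_l'$ is uniform on the unit sphere of a subspace of dimension greater than $d$. By (20), the conditional probability that $l$ is counted in $N$ is at most $2de^{-d/32}$. Hence

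$$E\exp(Cna^2N)\le\{1+2d\exp(Cna^2-d/32)\}^d\to1.$$

Both mixtures are thus within $o(1)$ of the same law.

Finally, replace the tied eigenvalues by strictly decreasing values just below $\lambda_B$. Keep the rotated eigenfunctions and the functional $m$, and recenter its components. For each $n$, a sufficiently small change alters the sample laws by at most $1/n$ in total variation, uniformly in $U$. The resulting models belong to $\mathcal P_2$.

None of the constructions changes $\mu$ or the first $K$ eigenfunctions, and (b) changes no eigenvalue. This proves the final assertions. □

**Proof of Theorem 2.** *(a) and (b).* Condition on the first two subsamples. With high probability, the conclusions of Lemma 2 hold and

$$\hat z_k=a_kZ_k+b_k,\qquad \max_{k\le K}(|a_k-1|+|b_k|)\le\epsilon=C(n^{-1}\log n)^{1/2}.$$

For a known predictor law the argument below applies with $Z_k=z_k$ and $e_k=\epsilon=0$.

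Let $G_k,\kappa_k$ correspond to $Z_k$ in Lemma 1. Then $\kappa_k\le\lambda_k+e_k$ and $|G_k(0)-f_k(0)|\le Le_k/2$. Completing the square shows that $W_h(a_kz+b_k)\varphi(z)$ is $1+O(\epsilon)$ times a normal density with mean $O(\epsilon)$ and variance $O(h^2)$, uniformly in $h\le1$. Taylor expansion of $G_k$ gives

$$|{\rm cov}\{Y,W_{h_k}(\hat z_k)\}-f_k(0)|\le C(\lambda_kh_k^2+e_k+\epsilon\lambda_k^{1/2}+\epsilon^2).$$

For $\mathcal P_1$, Lemma 2 and the bound on $K$ imply

$$\sum_{k\le K}(e_k+\epsilon^2)\le C(K+K^{3-\alpha})n^{-1}\log^4n\le C\{(K/n)^{1/2}+K^{1-\alpha}\}.$$

Also $\epsilon\sum_{k\le K}\lambda_k^{1/2}\le C(K/n)^{1/2}$, because $\alpha>1$ and $K\ge n^c$. The omitted components contribute at most $CK^{1-\alpha}$.

For the variance, put $W=\sum_{k\le K}W_{h_k}(\hat z_k)$ and $\Lambda=\exp\{\|X-\mu\|^2/(6\lambda_1)\}$. Then $E\Lambda^2\le C$. Under the law $P^*$ with density $\Lambda/E\Lambda$, the $z_l$ are independent centered normal variables with variances in $[1,3/2]$.

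Under both $P$ and $P^*$, the $k$th summand of $W$ has second moment at most $C/h_k$. By Lemma 2, the correlation matrix of $(Z_k)$ has absolute row sums at most three under both laws. Gebelein's inequality states that functions of two jointly normal variables have absolute correlation no larger than the variables themselves. Hence ${\rm var}\,W+{\rm var}^*W\le C\sum_kh_k^{-1}$.

By (12), $E\{(Y-\mu_Y)^2|X\}\le C\Lambda$. Therefore

$$E(Y-\mu_Y)^2(W-EW)^2\le CE^*(W-EW)^2\le C({\rm var}^*W+E\Lambda^2\,{\rm var}\,W)\le C\sum_kh_k^{-1}.$$

The sample covariance of $Y$ and $W$ thus has variance at most $Cn^{-1}\sum_kh_k^{-1}$. Since $\bar Y-\mu_Y=O_p(n^{-1/2})$, (13) gives

$$\hat m_{\rm M}-m(\mu)=O_p\{K^{-2\alpha/3}S_K+(K^{\alpha/3}S_K/n)^{1/2}\}.$$

In case (a), $K=K_0$ for large $n$ and the bound is $O_p(\tau_n)$. In case (b), $K\asymp n^{1/2}/\log^4n$ and the bound is $O_p(K^{1-\alpha})=O_p(n^{-r_1}\log^2n)$.

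*(c)* Only $O(\log n)$ pairs $(D,\psi)$ are used, so Lemmas 3 and 4 hold for all of them with high probability. Put $\bar\theta_l(t)=\sum_{i>J}\beta_{li}t^i$. By Lemma 1,

$$m(\mu)=\mu_Y+\sum_{i\le J}\sum_l\beta_{li}+\sum_l\bar\theta_l(1). \tag{23}$$

For $i\le J$, Lemma 1 gives $F_{\psi_i}(v)=\sum_l\beta_{li}\langle v,p_l\rangle^{2i}$ on the unit sphere. The functional $\mathcal K$ is $2D_0$-Lipschitz in the supremum norm. Lemmas 3–5 and $i|\beta_{li}|\le L\lambda_l$ therefore yield

$$\Big|\mathcal K(\hat F_{\psi_i})-\sum_l\beta_{li}\Big|\le C(D_0^{1-\alpha}+D_0^{3/2}n^{-1/2}\log^2n)\le Cn^{-r_2}\log^2n. \tag{24}$$

The function $\bar\theta_l$ has Lipschitz constant at most $CJ\lambda_l$, and $|\bar\theta_l(t)|\le2L\lambda_lt^J$. Set $\Theta_{ls}(t)=\bar\theta_l(t_st)-\bar\theta_l(t_{s-1}t)$. Since $t_0=0$ and $1-t_{s_n}\le n^{-2/5}$,

$$\sum_l\bar\theta_l(1)=\sum_{s=1}^{s_n}\sum_l\Theta_{ls}(1)+O(Jn^{-2/5}). \tag{25}$$

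Fix $s$ and work in dimension $D_s$. The system $(p_l,\Theta_{ls})_l$ is admissible, because $0.99^J\le1/n$. Its function $F$ is $F_{\psi^{(s)}}$, and $\|\psi^{(s)}\|_2\le b_s^{-1/2}$ by (15). Lemmas 4 and 6 and the definition of $\hat T_s$ give

$$\Big|\hat T_s-\sum_l\Theta_{ls}(\|p_l\|^2)\Big|\le CD_s^{3/2}(nb_s)^{-1/2}\log^2n.$$

The function $\Theta_{ls}$ is bounded by $CJ\lambda_lb_s^2$ and has Lipschitz constant at most $CJ\lambda_l$. By Lemma 3,

$$\sum_l|\Theta_{ls}(1)-\Theta_{ls}(\|p_l\|^2)|\le CJ(D_s^{1-\alpha}b_s^2+D_s^{1+\alpha}n^{-1}\log n).$$

Since $D_s^{2\alpha+1}\asymp nb_s^5$ and $3\le D_s\le D_0$, both errors are at most

$$CD_s^{1-\alpha}b_s^2\log^2n\asymp n^{-2/5}D_s^{(7-\alpha)/5}\log^2n\le Cn^{-r_2}\log^2n.$$

Sum over the $O(\log n)$ values of $i$ and $s$, and use (23)–(25). □

**Proof of Theorem 3.** Put $\Omega=\Sigma+\varrho I$ and $|u|_\pm=\|\Omega^{\pm1/2}u\|$. Then $\|u\|\le C|u|_-$ and ${\rm tr}(\Omega^{-1}\Sigma)\le C\varrho^{-1/\alpha}$. Let $\epsilon^2=\varrho^{-1/\alpha}/n$.

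We have $r_0\le\alpha/(\alpha+2)$: use $r_0\le1/3$ for $\alpha\le2$ and $r_0\le2/5$ otherwise. Hence $\epsilon^2\le n^{-r_0}$. By (14),

$$\|\Omega^{-1/2}(\hat\Sigma-\Sigma)\Omega^{-1/2}\|=O_p(\epsilon),$$

and the same holds for $\tilde\Sigma$. Also $|\hat\mu-\mu|_-=O_p(\epsilon)$, and $|x-\mu|_-<R$ by (2). With $q=(\hat\Sigma-\tilde\Sigma)v_0$, it follows that $|q|_-=O_p(\epsilon)$ and that $|v_0|_+$ and $|v|_+$ are at most $R+o_p(1)$.

From (11),

$$\Omega v-(x-\hat\mu)=(\Sigma-\tilde\Sigma)v_0-(I-\Omega\hat\Omega^{-1})q.$$

Given the first subsample, the first term on the right has second moment at most $C\,{\rm tr}(\Sigma)|v_0|_+^2/n$. The second term is $O_p(\epsilon^2)$ in the norm $|\cdot|_-$. Since $\|\varrho v\|\le\varrho^{1/2}|v|_+$, we conclude that $\|\mu+\Sigma v-x\|=O_p(n^{-r_0})$. By (12),

$$m(\mu+\Sigma v)-m(x)=O_p(n^{-r_0}). \tag{26}$$

Condition on the first two subsamples, on the high probability event that $|v|_+\le R+1$ and $|\langle v,\hat\mu-\mu\rangle|\le1$. Let $P_v$ have density proportional to $\exp\langle v,X\rangle$ with respect to $P$. Under $P_v$ we have $X\sim N(\mu+\Sigma v,\Sigma)$, and the conditional law of $Y$ is unchanged. Shifting and recentering the components shows that $P_v$ satisfies (1) and (A2) with a larger constant $L$, because $\|\Sigma v\|\le C$. Its eigenvalues are those of $P$.

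Under both $P$ and $P_v$, the variable $V=\langle v,X-\hat\mu\rangle$ is normal with bounded mean and variance at most $(R+1)^2$. A retained observation has density proportional to $\min(1,e^{c_n-V})$ with respect to $P_v$. Its law is therefore within $2P_v(V>c_n)\le n^{-2}$ of $P_v$ in total variation. The retention probability is at least $ce^{-c_n}$, so with high probability at least $n'$ observations are retained.

The first $n'$ of them can thus be coupled, with high probability, to an independent sample from $P_v$. By Theorem 2, the estimator differs from $m(\mu+\Sigma v)$ by $O_p\{(n')^{-r_j}\log^3n\}$. Together with (26) and $r_j\le r_0$, this proves the upper bound. Theorem 1 supplies the matching exponents. □
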